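# The Sample Complexity and Regret of Fractional Moment Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Two bandit arms can be compared through a fractional moment, of order $\beta$, of the difference of their rewards. Such comparisons need not be transitive. We propose an algorithm that finds an arm whose worst pairwise defeat is within $\epsilon$ of the smallest possible, and we prove matching lower bounds. For every $\beta>0$ that is not an odd integer, the sample complexity is $\Theta\big(n\epsilon^{-2}(\ln\frac1\delta+\ln\min\{\ln n,\frac1\epsilon\})\big)$. It is thus linear in $n$ at every fixed accuracy, whereas comparing win probabilities ($\beta=0$) takes order $n\ln n$ pulls. We also determine the minimax regret, which is $\Theta(T^{2/3}(n\ln\ln n)^{1/3})$ for long horizons. The upper bounds come from a general theorem: min–max selection among $m$ candidates that share noisy inputs costs a factor $\ln\ln m$ in place of the logarithm of the union bound.

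## 1 INTRODUCTION

A learner facing $n$ unknown actions can estimate all of them accurately and then choose. This takes order $n\ln n$ samples. When actions are ranked by their means, adaptive sampling removes the logarithm. This paper determines how much of it can be removed when actions are compared in pairs through their whole reward distributions.

Arm $i\in\{1,\dots,n\}$ gives independent rewards $R_i\in[0,1]$ from an arbitrary unknown distribution $F_i$. [Narayanan & Ravindran, 2012] measure the preference for arm $i$ over arm $j$ by $A_{ij}=E[(R_i-R_j)^\beta;\,R_i>R_j]$. Write $\psi(x)=\operatorname{sgn}(x)|x|^\beta$ and
$$D(F,G)=\iint\psi(x-y)\,dF(x)\,dG(y),$$
so that $D(F_i,F_j)=A_{ij}-A_{ji}$ is the margin of $i$ over $j$. Define the *loss* of an arm as its worst defeat,
$$L_i=\max_j D(F_j,F_i)\in[0,1],\qquad L^*=\min_iL_i .$$
Arm $i$ is *$\epsilon$-optimal* if $L_i\le L^*+\epsilon$. The *regret* of pulls $I_1,\dots,I_T$ is $E\sum_t(L_{I_t}-L^*)$. For $\beta=1$ we have $L_i=\mu^*-\mu_i$, the gap in means, and these are the usual notions. The *sample complexity* $\mathcal N_\beta$ is the least worst-case expected number of pulls of an algorithm that returns an $\epsilon$-optimal arm with probability $1-\delta$.

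For $\beta=1$, Median Elimination [Even-Dar et al., 2006] and the lower bound of [Mannor & Tsitsiklis, 2004] give $\mathcal N_1\asymp n\epsilon^{-2}\ln(1/\delta)$. The minimax regret has order $\sqrt{nT}$ [Audibert & Bubeck, 2009]. [Narayanan & Ravindran, 2012] claim $O(n)$ sample complexity for a rule based on products of the $A_{ij}$, and ask for regret bounds. Section 2 shows that their rule can select the wrong arm, so the question of what is achievable remains.

Margins of this kind come from the regret theory of [Loomes & Sugden, 1982]. [Xu et al., 2019] study $\beta=0$ on a finite ordinal scale. When only duels are observed, finding an undefeated arm can take order $n^2$ samples [Falahatgar et al., 2018]; see also [Saad et al., 2026]. Here each reward can be reused in all comparisons, which leads to a min–max problem with shared inputs. [Garivier et al., 2016] study min–max identification, and [Huang et al., 2017] allow shared inputs. Their instance-dependent upper bounds pay for a union bound over the inputs.

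For noisy bits, [Feige et al., 1994] settle the threshold functions. [Kenyon & King, 1994] evaluate DNF formulas of width $w$ with $O(n\ln(w/\delta))$ queries, which is of order $n\ln n$ for wide terms. [Gu et al., 2025] show that order $n\ln n$ is necessary for all functions of linear total influence.

We prove three results. Constants depend only on $\beta$, and
$$\Gamma=\ln\min\{\ln n,\,1/\epsilon\}.$$

**Theorem 1.** *Let $\beta\ge0$ not be an odd integer. There are $\epsilon_0,\delta_0>0$ such that for $n\ge3$, $\epsilon\le\epsilon_0$ and $\delta\le\delta_0$,*
$$\mathcal N_\beta\asymp\frac n{\epsilon^2}\Big(\ln\frac1\delta+\Gamma\Big)+\mathbf 1\{\beta=0\}\,\frac{n\ln n}{\epsilon}.$$
*The lower bound holds even if correctness is required only when $L^*=0$.*

**Theorem 2.** *Let $\beta>0$ not be an odd integer. If $n$ and $T/n$ exceed a constant, the minimax regret at horizon $T$ has order*
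$$T^{2/3}\big(n\ln\min\{\ln n,\,T/n\}\big)^{1/3}.$$

For the general result, identify a distribution with its distribution function and let $\|\cdot\|$ be the supremum norm.

**Theorem 3.** *Let the rewards lie in a known ordered set of $M\ge2$ points. For $m\ge3$ candidates $k$, let $\Phi_k=\max_j\ell_{kj}(F_j)$, where the $\ell_{kj}$ are known, $[-1,1]$-valued and 1-Lipschitz for $\|\cdot\|$. For $\epsilon\le1$ and $\delta\le1/4$, a candidate with $\Phi_k\le\min\Phi+\epsilon$ can be found with probability $1-\delta$ using, in expectation,*
$$O\Big(\frac n{\epsilon^2}\ln\frac{\ln m}{\delta}+\frac n\epsilon\ln M\Big)\tag{1}$$
*pulls. For $M=2$, $m\le2^n$ and small $\epsilon,\delta$, this order is optimal in the worst case over the $\ell_{kj}$.*

The case $M=2$ covers all 1-Lipschitz functions of the means, since a reward can be replaced by a coin flip with that bias. It also shows that a DNF formula with $m$ terms of any width can be evaluated with $O(n\ln\ln m)$ noisy queries.

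Section 2 motivates and states the algorithm, and Section 3 proves that it is correct. Section 4 gives the upper and lower bounds on sample complexity. Section 5 treats regret, and Section 6 concludes.

## 2 PROPOSED ALGORITHM & MOTIVATION

Consider first the product rule, which prefers the arm with the largest $A_i=\prod_{j\ne i}A_{ij}$. Take $\beta=1$, $R_1\equiv0.6$, $R_2\equiv0.59$, and $R_3$ Bernoulli with mean $1/4$. Then $A_1=0.0045$, $A_2=0$ and $A_3=0.01025$. Even with the distributions known, the worst arm is preferred. We therefore aggregate margins by the worst defeat $L_i$, which selects an undefeated arm whenever there is one.

Median Elimination does not apply to this criterion, because a poor arm may be the only one that defeats an otherwise attractive arm. We separate the two roles, as Theorem 3 does: *candidates* are to be chosen, and *arms* supply evidence against them.

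Work in the setting of Theorem 3 and put $v_{kj}=\ell_{kj}(F_j)$. Boundedness of the $\ell_{kj}$ is not needed until Section 4. A *test at accuracy $s$* outputs a candidate or NONE. It is *correct* if any candidate it outputs has $\Phi_k\le s$, and it outputs NONE only when all $\Phi_k>0$. Say that arm $j$ *objects* to candidate $k$ if $v_{kj}>s$.

Algorithm 1 is a test at accuracy $35s$. It uses two subroutines, which are constructed in Section 3.2.

- $\mathrm{Sweep}(B)$ samples the arms in $B$ heavily and strikes the live candidates to which they object (Lemma 1).
- For an estimate $H$, a finite list of distributions $G$ with weights $\pi_H(G)$ describes what the truth could be if $H$ is wrong (Lemma 2).

---

**Algorithm 1** Min–Max Test (inputs $s\le1$ and $\delta\le1/4$)

DEFINE: $\lambda=\ln(m/\delta)$, $\Lambda=2\lambda^2$, $p=\delta/\lambda^4$, and
$$l=\big\lceil s^{-2}\ln(2^{25}/p)+2s^{-1}\ln(M+1)\big\rceil.\tag{2}$$
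Sweep is run with $\alpha=e^{-2\lambda}$. Every estimate uses fresh pulls.

INITIALIZATION: All candidates are live and no arm is marked.

1. Sweep a random set that contains each arm independently with probability $1/\lambda$. Let $K$ be the set of candidates still live.
2. Pull each arm $l$ times, giving empirical distributions $H_j$. For each $k\in K$ in turn, if more than $2\Lambda$ unmarked arms have $\ell_{kj}(H_j)>2s$, mark these arms.
3. Put $\pi_j=\pi_{H_j}$ and $V_{jG}=\{k\in K:\ell_{kj}(G)>18s\}$. Choose a probability distribution $q$ on $K$ maximizing $\prod_{j,G}q(V_{jG})^{\pi_j(G)}$. Empty sets $V_{jG}$ are omitted here and below.
4. Pull each arm $l$ more times, giving $H'_j$. Mark the arms with $\|H_j'-H_j\|>2s$, and Sweep all marked arms. Then remove each candidate that has $\ell_{kj}(H_j)>3s$ for some unmarked $j$.

LOOP:

5. Let $u$ be uniform on the live candidates. Sweep the arms with
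$$\omega_j(u):=\sum_G\pi_j(G)\,\frac{u(V_{jG})}{q(V_{jG})}>\lambda^2 .$$
6. If more than half of the live candidates survived this sweep, output a uniformly random survivor.

Output NONE as soon as no candidate is live.

---

The difficulty lies with arms whose two estimates are wrong in the same way. Such arms are rare, but a bad candidate survives precisely when all its objectors are of this kind. The distribution $q$ is fixed before the second estimates are drawn, so the undetected objections have little $q$-weight. If they matter under $u$, their weight must have grown by a large factor.

The choice of $q$ lets only a few arms show such growth. At the maximum all $q(V_{jG})$ are positive. Differentiating the logarithm of the product from $q$ towards $u$ gives
$$\sum_j\omega_j(u)\le\sum_{j,G}\pi_j(G)\le n\quad\text{for every distribution $u$ on $K$}.\tag{3}$$
This optimality condition is familiar from experimental design [Kiefer & Wolfowitz, 1960] and proportional fairness [Kelly, 1997].

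## 3 OPTIMALITY

### 3.1 CONCENTRATION BOUNDS

Let $\hat F$ be the empirical distribution of $l$ draws from $F$. By [Massart, 1990],
$$P\{\|\hat F-F\|>s\}\le2e^{-2ls^2}.\tag{4}$$
For $l$ as in (2), this is at most $p$. By [Csiszár, 1984], for every closed convex set $\mathcal C$ of distributions on a finite set,
$$P\{\hat F\in\mathcal C\}\le\exp\big(-l\min_{G\in\mathcal C}\mathrm{KL}(G\,\|\,F)\big).\tag{5}$$

Write $f,g$ for mass functions and $h(F,G)^2=\sum(\sqrt f-\sqrt g)^2$. We use the standard inequalities $\|F-G\|\le\frac12\sum|f-g|\le h(F,G)$ and $h(F,G)^2\le\mathrm{KL}(G\,\|\,F)$.

### 3.2 THE TWO SUBROUTINES

The first subroutine retests arms with growing budgets, in the manner of [Feige et al., 1994] and [Assadi & Wang, 2020].

**Lemma 1 (Sweep).** *Given a set $B$ of arms, at most $m$ candidates, $s\le1$ and $\alpha\le1/4$, there is a procedure in which arms of $B$ strike candidates, each candidate at most once, with the following properties.*

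*(a) With probability at least $1-\alpha$, every strike of $k$ by $j$ has $v_{kj}>0$.*

*(b) Each fixed candidate with an objector in $B$ is struck with probability at least $1-\alpha$.*

*(c) The expected number of pulls is $O(|B|s^{-2}\ln(m/\alpha))$. If $|B|\ge m^2$, it is $O(|B|s^{-2}\ln(1/\alpha))$.*

*Proof.* If $|B|<m^2$, estimate each arm within $s/2$ with failure probability $\alpha/|B|$. Strike $k$ when $\ell_{kj}(\hat F_j)>s/2$. All three claims follow from (4).

Otherwise treat the arms one at a time, in stages $r=1,\dots,r_0$. Here $r_0$ is the least $r\ge1$ with $\alpha^{2^r}\le\alpha/|B|$. Stage $r$ estimates the arm within $e_r=s2^{-r-1}$, with failure probability $\alpha^{2^r}$. It costs $O(8^r)$ units, where a unit is $s^{-2}\ln(1/\alpha)$ pulls. The arm passes the stage if some unstruck $k$ has $\ell_{kj}(\hat F)>3e_r$, and is abandoned otherwise. On passing stage $r_0$ it strikes all such $k$.

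Claim (a) follows from a union bound over the last stages. Claim (b) follows from $s\ge4e_r$ and $\sum_r\alpha^{2^r}\le\alpha$.

For (c), let $v$ be the largest $v_{kj}$ over the candidates that are unstruck when arm $j$ is treated. Let $r_*$ be the first stage with $v>2e_r$, or $r_0$ if there is none. Passing a stage $r<r_*$ requires an estimation failure. So the stages up to $r_*$ cost $O(1+\sum_r8^{r+1}\alpha^{2^r})=O(1)$ units in expectation.

At all later stages $v>4e_r$. An arm that goes beyond $r_*$ therefore strikes a candidate with conditional probability at least $1/2$. The expected number of such arms is at most $2m\le2\sqrt{|B|}$, and each costs $O(8^{r_0})=O(\ln^3(2|B|))$ units. The total is $O(|B|)$ units. ∎

The second subroutine rests on the fact that a more complicated error is less likely to be repeated.

**Lemma 2 (List).** *For each distribution $H$ on $\{1,\dots,M\}$ there is a finite list of distributions $G$, with positive weights $\pi_H(G)$ of total at most 1, with the following property. For every $F$ with $\|F-H\|>3s$, some listed $G$ satisfies $\|G-F\|\le17s$ and*
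$$P_F\{\|\hat F-H\|\le2s\}\le p\,\pi_H(G),$$
*where $\hat F$ is based on the number $l$ of draws in (2).*

*Proof.* Let $\mathcal C=\{G:\|G-H\|\le2s\}$, and let $F^\circ$ minimize $h(F,\cdot)$ over $\mathcal C$. For integers $1\le r\le2/s^2$ define
$$\mathcal S_r=\{F:\ rs^2<h(F,F^\circ)^2\le(r+1)s^2\}.$$
Every $F$ with $\|F-H\|>3s$ has $h(F,F^\circ)>s$, and so lies in one of these sets.

We assign a code to each $F\in\mathcal S_r$. Put $w=\sqrt f-\sqrt{f^\circ}$, so that $f-f^\circ=2\sqrt{f^\circ}\,w+w^2$. Let $W$ be the measure with masses $w^2$. Its total mass is at most $2rs^2$.

Call $x$ a cut point if $\lfloor rH(x)\rfloor$ or $\lfloor W(\{1,\dots,x\})/s\rfloor$ increases at $x$. There are at most $r$ points of the first kind and $2rs$ of the second. The cut points and the intervals they leave form at most $7r$ cells. Each such interval $I$ has $F^\circ(I)\le1/r+4s$ and $W(I)\le\min\{s,2rs^2\}$. Hence $F^\circ(I)W(I)\le6s^2$, and by Cauchy–Schwarz,
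$$\sum_I|f-f^\circ|\le2\sqrt{F^\circ(I)W(I)}+W(I)<6s.\tag{6}$$

The code consists of the cut points of the second kind, together with the integers $\lfloor(F-F^\circ)(x)/s\rfloor$ at the right endpoints $x$ of the cells. Starting from 0, these integers have total variation at most $2\sqrt{2r}+7r\le10r$. The number $N_r$ of codes that occur therefore satisfies
$$N_r\le(M+1)^{2rs}\,2^{7r}\binom{17r}{7r}\le(M+1)^{2rs}\,2^{24r}.$$

Two distributions with the same code are within $s+12s+4s=17s$ of each other. The three terms come from the rounding, from (6), and from the diameter of $\mathcal C$.

List one distribution for each code, with weight $2^{-r}/N_r$. For $F\in\mathcal S_r$, (5) and (2) bound the probability in the statement by
$$e^{-lrs^2}\le(2^{-25}p)^r(M+1)^{-2rs}\le p\,2^{-r}/N_r.\qquad∎$$

### 3.3 CORRECTNESS OF THE ALGORITHM WITH PROBABILITY $1-7\delta$

Call a sweep *successful* if it strikes every live candidate with an objector in the swept set, and strikes no candidate with $\Phi_k\le0$. Given the past, a sweep fails with probability at most $(m+1)\alpha\le\delta/(2m)$. Each repetition of the loop at least halves the live set, so there are at most $3+\log_2m\le2m$ sweeps. All are successful with probability at least $1-\delta$.

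Let $\mathcal E$ be the event that each $k\in K$ has at most $\Lambda$ objectors. If a candidate has more, the random set of Step 1 misses them all with probability at most $e^{-\Lambda/\lambda}=(\delta/m)^2$. Thus
$$P(\mathcal E^c)\le\delta^2/m+\delta/(2m)\le\delta/m=e^{-\lambda}.\tag{7}$$

#### 3.3.1 A good candidate survives

Fix $k$ with $\Phi_k\le0$. If the sweeps are successful, only the last instruction of Step 4 can remove it. After Step 2, at most $2\Lambda$ unmarked arms have $\ell_{kj}(H_j)>2s$. This set of arms is determined before the $H_j'$ are drawn.

Removal requires one of them to have $\ell_{kj}(H_j)>3s$ and $\|H'_j-H_j\|\le2s$. Then $\ell_{kj}(H_j')>s$, and so $\|H_j'-F_j\|>s$. By (4), this has probability at most $2\Lambda p\le\delta$. If $k$ is not removed, the output is not NONE.

#### 3.3.2 A bad candidate is not returned

Call arm $j$ *hidden* if $\|F_j-H_j\|>3s$ and $\|H_j'-H_j\|\le2s$. Whenever $\|F_j-H_j\|>3s$, let $G_j$ be the list member that Lemma 2 gives for $F_j$, and put $V_j=V_{jG_j}$. Since $\|G_j-F_j\|\le17s$,
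$$\{k\in K:v_{kj}>35s\}\subseteq V_j\subseteq\{k\in K:v_{kj}>s\}.\tag{8}$$
On $\mathcal E$, the second inclusion gives $\sum_jq(V_j)\le\Lambda$. Define
$$Z=\sum_{j\text{ hidden}}\frac{q(V_j)}{\pi_j(G_j)} .$$

Condition on Steps 1–3, which determine $\mathcal E$, $q$, $\pi_j$ and $V_j$. By Lemma 2, arm $j$ is then hidden with probability at most $p\,\pi_j(G_j)$. Therefore
$$E[Z\mathbf 1_{\mathcal E}]\le p\Lambda.\tag{9}$$

Suppose all sweeps are successful, and let $k$ be a survivor of the last sweep with $\Phi_k>35s$. Choose $j$ with $v_{kj}>35s$. This arm was never swept. So it is unmarked, and $\omega_j(u)\le\lambda^2$ for the last $u$.

Since $k$ survived Step 4, we have $\ell_{kj}(H_j)\le3s$. It follows that $j$ is hidden, and $k\in V_j$ by (8). The bound on $\omega_j(u)$ gives
$$u(V_j)\le\lambda^2q(V_j)/\pi_j(G_j).$$

Summing over such arms $j$, the survivors with $\Phi_k>35s$ have $u$-measure at most $\lambda^2Z$. All survivors together have $u$-measure above $1/2$. So the output is bad with conditional probability at most $2\lambda^2Z$. By (9), this contributes at most $2\lambda^2p\Lambda=4\delta$.

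Adding the four failure probabilities, **Algorithm 1 is a correct test at accuracy $35s$ with probability at least $1-7\delta$.**

## 4 SAMPLE COMPLEXITY

### 4.1 BOUNDS FOR MIN–MAX SELECTION

**Cost of the test** We count the swept arms in expectation.

- Step 1 sweeps $n/\lambda$ arms.
- On $\mathcal E$, more than half of each batch marked in Step 2 do not object to the candidate concerned, and so have $\|H_j-F_j\|>s$. The batches are disjoint. By (4) and (7), Step 2 marks at most $2pn+ne^{-\lambda}$ arms.
- Step 4 marks at most $2pn$ further arms.
- By (3), each of the at most $1+\log_2m$ rounds of the loop sweeps at most $n/\lambda^2$ arms.

The total is $O(n/\lambda)$. At $O(\lambda/s^2)$ pulls per arm, all sweeps together cost $O(n/s^2)$. The other pulls number $2nl$. After rescaling $s$ and $\delta$, we have a test at accuracy $s$, correct with probability $1-\delta$, whose cost is (1) with $s$ in place of $\epsilon$.

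**From tests to selection** Keep a candidate $k$ and an interval $[a,b]$ with $a\le\min\Phi\le\Phi_k\le b$. Start from any candidate and the full range of values. Put $s=(b-a)/3$ and $\tau=a+s$, and test the functions $\ell_{kj}-\tau$ at accuracy $s$. If a candidate is returned, keep it and set $b=\tau+s$. Otherwise set $a=\tau$. Stop when $b-a\le\epsilon$.

The interval shrinks by a factor $2/3$ each time. Number the tests $t=0,1,\dots$ backwards from the last. Test $t$ has $s\ge(\epsilon/3)(3/2)^t$, and we allow it failure probability $\delta2^{-t-1}$. The costs then sum to (1). This proves the upper bound of Theorem 3.

### 4.2 BOUNDS FOR FRACTIONAL MOMENTS

The function $x\mapsto\int\psi(x-y)\,dG(y)$ is nondecreasing with values in $[-1,1]$. Hence $D$ is 2-Lipschitz in each argument.

Let $I$ be a set of arms to choose from, and let $\tau\ge0$. For each $i\in I$, draw a pilot estimate $G_i$ that is within $s$ of $F_i$ with probability $1-\delta$. We take no union bound over $I$. Make each $i\in I$ a candidate, repeating candidates if $|I|<3$, with
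$$\ell_{ii}(F)=\|F-G_i\|-s,\qquad \ell_{ij}(F)=\tfrac12\big(D(F,G_i)-\tau\big)-s\quad(j\ne i).\tag{10}$$

If $L_i\le\tau$ and the pilot of this one arm is accurate, then $\Phi_i\le0$. Conversely, $\Phi_i\le s$ gives $\|F_i-G_i\|\le2s$ and $D(F_j,G_i)\le\tau+4s$ for all $j\ne i$, so that $L_i\le\tau+8s$.

The search of Section 4.1 can therefore be run on the losses, starting from $[0,1]$. It returns $i\in I$ with $L_i\le\min_IL+\epsilon$, and an estimate of $L_i$ within $\epsilon$. It remains to control $M$ and $|I|$. Constant factors in $\epsilon$ and $\delta$ are absorbed by rescaling.

#### 4.2.1 Case $\beta>0$

On $[-1,1]$, $\psi$ is Hölder of order $\min\{\beta,1\}$. Round the rewards to a grid of $M=O(\epsilon^{-1/\min\{\beta,1\}})$ points, so that each margin changes by at most $\epsilon$. The second term of (1) is then $O(n/\epsilon^2)$.

The distributions on the grid have a net of radius less than $\epsilon$ and size $m_0\le(1+1/\epsilon)^M$. If $n<m_0^2$, let $I$ contain all arms.

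Otherwise Sweep all arms with $s=\epsilon$ and $\alpha=\delta$. Take the net points $G$ as candidates, with $\ell_{Gj}(F)=2\epsilon-\|F-G\|$. By Lemma 1(c), this costs $O(n\epsilon^{-2}\ln(1/\delta))$. Let $I$ be the set of arms that strike, or any single arm if none does. Then $|I|\le m_0$.

With probability $1-2\delta$, the net point nearest to a fixed best arm is struck, and by an arm within $2\epsilon$ of that point. This arm is within $3\epsilon$ of the best arm, so its loss is at most $L^*+6\epsilon$.

In both cases $|I|\le\min\{n,m_0^2\}$. The term $\ln\ln m$ in (1) is thus $O(1+\Gamma)$, as Theorem 1 requires.

#### 4.2.2 Case $\beta=0$

Let $I$ contain all arms. In each test, the pilot rewards and the gaps between them cut $[0,1]$ into $M=O(ns^{-2}\ln(1/\delta))$ ordered cells. The functions (10) depend on $F$ only through the masses of these cells, and are 1-Lipschitz in the distribution of the cell.

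So (1) applies, and the cost is $O(n\epsilon^{-2}\ln(\ln n/\delta)+n\epsilon^{-1}\ln n)$. This is the bound of Theorem 1, because $\ln\ln n\le\ln(1/\epsilon)+\epsilon\ln n$.

### 4.3 MATCHING LOWER BOUNDS

For Bernoulli arms, $D(F_j,F_i)=\mu_j-\mu_i$ for every $\beta$. [Mannor & Tsitsiklis, 2004, Theorem 1] show that for $n\ge2$ and small $\epsilon,\delta$, every correct algorithm uses $\Omega(n\epsilon^{-2}\ln(1/\delta))$ expected pulls on some Bernoulli instance. This gives the first term of Theorem 1. That term dominates when $n$ is bounded, so we may assume $n$ is large.

We use the following change of measure inequality [Kaufmann et al., 2016]. Suppose two instances differ only in arm $j$, where their laws are $F$ and $F'$. Then the divergence between the laws of the stopped run is at most $\mathrm{KL}(F\,\|\,F')$ times the expected number of pulls of $j$ in the first instance.

#### 4.3.1 Naming plain blocks

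**Lemma 3.** *Consider $2k$ blocks of $N$ arms each, and possibly some further fixed arms. Each block is independently* plain *with probability $7/8$. Otherwise one uniformly chosen arm of the block is* boosted*, which changes its law from $F$ to $F'$ with $\mathrm{KL}(F\,\|\,F')\le\kappa$. Suppose an algorithm names $k$ blocks, all of them plain, with probability at least $1/2$. If $k$ exceeds an absolute constant, it pulls the block arms $\Omega(Nk\ln k/\kappa)$ times in expectation.*

*Proof.* Let $\xi_t$ be the posterior probability, on stopping, that block $t$ is not plain. The likelihood factorizes over arms, so the blocks are independent under the posterior. The conditional probability of success is thus at most $\exp(-\sum\xi_t)$, where the sum is over the named blocks.

This sum must be at most 2 with probability at least $1/2-e^{-2}>1/3$. In that case at least $k/2$ of the events $E_t=\{\xi_t\le4/k\}$ occur. Hence $\sum_tP(E_t)\ge k/6$.

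Also $P(E_t,\ t\text{ not plain})\le4/k$. So $P(E_t\mid t\text{ not plain})\le32/k$, while the numbers $x_t=P(E_t\mid t\text{ plain})$ sum to at least $k/6-8$.

Let $T_t$ count the pulls in block $t$. Apply the change of measure inequality, and use convexity of KL to average over the boosted arm and the other blocks. Data processing then gives
$$\frac\kappa N\,E[T_t\mid t\text{ plain}]\ge x_t\ln(k/32)-\ln2 .$$
Sum over $t$, and use $ET_t\ge\frac78E[T_t\mid t\text{ plain}]$. ∎

**Optimality in Theorem 3** Take $k=\lfloor\log_4m\rfloor$ and $N=\lfloor n/2k\rfloor$. Use Bernoulli arms of mean $1/2$, boosted to $1/2+2\epsilon$. For each set $z$ of $k$ blocks, let $\Phi_z$ be the largest mean in those blocks. By Markov's inequality, at least $k$ blocks are plain with probability at least $3/4$. A correct algorithm therefore meets the hypothesis of Lemma 3, and for large $m$ it needs $\Omega(n\epsilon^{-2}\ln\ln m)$ pulls.

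For the term in $\delta$, let $\Phi_1=\max_j\mu_j$, and let the other $\Phi_k$ equal $1/2+2\epsilon$. When all means are $1/2$, candidate 1 is the only correct answer. It is wrong once any one mean is raised to $1/2+4\epsilon$. By change of measure, every arm needs $\Omega(\epsilon^{-2}\ln(1/\delta))$ pulls. This completes the proof of Theorem 3.

#### 4.3.2 The term $\Gamma$

Shift the rewards to $[-\frac12,\frac12]$, and extend $D$ bilinearly to signed measures. Call a measure *even* if reflection in 0 preserves it, and *odd* if reflection changes its sign. Any two even measures have margin 0. Write $[x]$ for the unit mass at $x$, and $S_y=\frac12([y]+[-y])$.

**Lemma 4.** *Let $\beta\ge0$ not be an odd integer. Let $y_1,\dots,y_r$, with $r\ge2$, be equally spaced from $1/8$ to $3/8$. There are finitely supported odd measures $b_1,\dots,b_r$ on $(-\frac12,\frac12)$, of total variation at most $r^C$, with $D(b_t,S_{y_v})=\mathbf 1\{t=v\}$.*

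*Proof.* Put $d=\lfloor\beta\rfloor+1$ and $\Delta_\theta\psi(x)=\sum_{i=0}^d(-1)^{d-i}\binom di\psi(x+i\theta)$. There is an $x_0$ with $c=\Delta_1\psi(x_0)\ne0$.

- If $\beta$ is not an integer, take $x_0=1$, since $\psi^{(d)}$ has no zero on $(0,\infty)$.
- If $\beta$ is even, take $x_0=-1/2$, since $\psi$ then differs from the polynomial $x^\beta$ at exactly one node.

Define
$$b'_t=\sum_{i=0}^d(-1)^{d-i}\binom di\big([\,y_t+\theta(x_0+i)\,]-[\,-y_t-\theta(x_0+i)\,]\big).$$
Then
$$D(b'_t,S_{y_v})=\Delta_\theta\psi(y_t-y_v+\theta x_0)+\Delta_\theta\psi(y_t+y_v+\theta x_0).$$

For $t=v$, the first term equals $c\theta^\beta$ by homogeneity. When $\theta r$ is small, the nodes of every other term lie on one side of 0, at distance at least $1/(8r)$. There $|\psi^{(d)}|=O(r)$, so these terms are $O(\theta^dr)$.

The matrix of margins is therefore $c\theta^\beta(\mathrm{Id}+E)$, where $E$ has absolute row sums $O(\theta^{d-\beta}r^2)$. These are at most $1/2$ for $\theta=r^{-C'}$ with $C'$ large. The inverse matrix then has absolute row sums at most $2/(|c|\theta^\beta)$. Applying it to the $b'_t$ gives the $b_t$. ∎

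**The distributions** Put $P^-=S_{1/8}$ and $P^+=S_{3/8}$. Lemma 4 with $r=2$ gives a constant $c_0\in(0,1/4]$ and an odd measure $a_0$, of total variation at most $1/4$, with $D(a_0,P^\pm)=\pm c_0$.

Now take $r=2k+2$ with $k\ge2$, and relabel the interior points as $y_1,\dots,y_{2k}$. Put $P_v=c_0S_{y_v}+(1-c_0)P'_v$, where $P'_v$ is the mixture of $P^+$ and $P^-$ that makes $D(a_0,P_v)=0$. This mixture exists because $|D(a_0,S_{y_v})|\le1/4$.

Rescaling the measures of Lemma 4 gives odd measures $a_1,\dots,a_{2k}$, of total variation at most $1/4$, with
$$D(a_t,P^\pm)=0,\qquad D(a_t,P_v)=-\gamma\,\mathbf 1\{t=v\},\qquad\gamma=k^{-C_1}.$$

For an odd measure $a$ of total variation $\nu\le1/2$, let $\langle a\rangle=a+|a|+(1-\nu)S_{1/2}$. This is a probability distribution with mass at least $1/4$ at each endpoint. It has the same margin as $a$ against every even measure.

**The instance** The arms are:

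- one arm with law $\bar P_z=\frac1k\sum_{v\notin z}P_v$ for each $k$-subset $z$ of $\{1,\dots,2k\}$;
- for each $t\le2k$, a block of $N=\lfloor n/4k\rfloor$ arms with law $U_t=\langle a_0+a_t\rangle$;
- the arms $P^+$ and $P^-$, and enough copies of $U^-=\langle-a_0\rangle$ to make $n$ arms.

To boost an arm, move mass $\eta=2^{\beta+1}\epsilon$ from $-1/2$ to $1/2$. Since $\psi(\frac12-y)+\psi(\frac12+y)\in[2^{-\beta},2]$, this raises its margin against any fixed law by between $2\epsilon$ and $2\eta$. Also $\kappa=O(\epsilon^2)$.

Choose $k=\lfloor\min\{\log_4(n/4),\epsilon^{-c_1}\}\rfloor$ with $c_1=1/(C_1+2)$. For large $n$ and small $\epsilon$, the arms fit with at least one copy of $U^-$. Moreover $k$ is large, $\ln k\asymp\Gamma$, and $2\eta\le\min\{\gamma/k,c_0/4\}$.

**The losses** The arm $\bar P_z$ has margin 0 against every arm outside the blocks, and
$$D(U_t,\bar P_z)=-\frac\gamma k\,\mathbf 1\{t\notin z\}.$$
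Its loss is thus 0 if all blocks in $z$ are plain, and lies in $[2\epsilon,2\eta]$ otherwise.

The remaining arms lie on a cycle: $U_t$ beats $P^+$, which beats $U^-$, which beats $P^-$, which beats $U_t$. Each of these margins is $c_0$ before boosting, and at least $c_0-2\eta$ after it. Since $L^*\le2\eta$,
$$L_i-L^*\ge c_0/2\quad\text{for every arm other than the }\bar P_z.\tag{11}$$

Boost the blocks at random as in Lemma 3. With probability at least $3/4$ there are $k$ plain blocks. Then $L^*=0$, and an $\epsilon$-optimal arm names $k$ plain blocks. For $\delta\le1/4$, Lemma 3 gives $\Omega(n\Gamma/\epsilon^2)$ expected pulls of block arms.

#### 4.3.3 The additional term for $\beta=0$

**Lemma 5.** *Let $X$ be a random instance. For $t\le k$, let $X_t$ be obtained from $X$ by changing a set $J_t$ of arms. Suppose that the law of each such arm in $X$ is at least $\theta<1$ times its law in $X_t$. Suppose also that, given $X_t$, each arm lies in $J_t$ with probability at most $\rho$. If for every $t$ an algorithm outputs $t$ on $X_t$ with probability at least $3/4$, using at most $Q$ expected pulls, then*
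$$Q\ge\frac{\ln(k/2)}{4\rho\ln(1/\theta)} .$$

*Proof.* On $X_t$, the expected number of pulls in $J_t$ is at most $\rho Q$. So with probability at least $1/2$, the algorithm outputs $t$ after at most $4\rho Q$ such pulls. On $X$, the same event has probability at least $\theta^{4\rho Q}/2$. These $k$ events are disjoint, so $k\theta^{4\rho Q}\le2$. ∎

Let $\beta=0$, $\epsilon<1/9$ and $k=\lfloor n/3\rfloor-1$. Choose distinct $y_1,\dots,y_k\in[1/8,3/8]$, and $\zeta\in(0,1/16)$ smaller than all their distances. The law $Y_t=\frac12([y_t+\zeta]+[-y_t+\zeta])$ satisfies $D(Y_t,S_{y_v})=\frac12\mathbf 1\{t=v\}$.

The instance $X$ has the following arms:

- the $k$ arms $S_{y_t}$;
- the three intransitive dice $(2,4,9)$, $(1,6,8)$ and $(3,5,7)$, scaled into $(0,1/16)$;
- at least $2k$ remaining arms, called slots.

A uniformly random injection assigns to each $t$ a slot, which gets the law $(1-3\epsilon)[0]+3\epsilon Y_t$. The other slots have law $[0]$. To obtain $X_t$, reset the slot of $t$ to $[0]$.

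The dice tie with every $S_{y_v}$ and beat every slot by at least $1-6\epsilon>\epsilon$. Each die loses to another by $1/9$. In $X_t$, the arm $S_{y_t}$ is undefeated, and every other $S_{y_v}$ loses by $3\epsilon/2$. So $S_{y_t}$ is the only $\epsilon$-optimal arm.

Lemma 5 with $\rho=1/k$ and $\theta=1-3\epsilon$ gives $\Omega(n\ln n/\epsilon)$ pulls. This completes the proof of Theorem 1.

**The limit of Theorem 3** Lemma 5 also shows that each $\ell_{kj}$ must depend on a single arm. Take $n=2N$ Bernoulli arms with means $\mu_j,\mu'_j$, for $j\in\mathbb Z_N$. For $t\le k=\lfloor\sqrt{N/8}\rfloor$, let
$$\Phi_t=\max_j\min\{\mu_j,\mu'_{j+t}\}.$$

Draw $j_1,\dots,j_k$ uniformly, subject to all cyclic distances exceeding $2k$. Set $\mu_{j_t}=\mu'_{j_t+t}=2/3$ and all other means to $1/3$. Resetting pair $t$ to $1/3$ makes $\Phi_t=1/3$ and leaves the other values at $2/3$. Given the other positions, $j_t$ is uniform on at least $N/2$ values. With $\rho=2/N$ and $\theta=1/2$, we get $\Omega(n\ln n)$ pulls at constant accuracy.

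## 5 REGRET

Let $\beta>0$ not be an odd integer. Put $\Gamma_T=\ln\min\{\ln n,T/n\}$ and $\epsilon=(n\Gamma_T/T)^{1/3}$. When $n$ and $T/n$ are large, $(T/n)^{1/4}\le1/\epsilon\le(T/n)^{1/3}$. Hence $\Gamma\asymp\Gamma_T$, and both $\epsilon T$ and $n\Gamma/\epsilon^2$ have the order stated in Theorem 2.

**Upper bound** We explore and then commit. Taking $\delta=\epsilon$ would lose a logarithm, so we bound the expected loss directly.

Hold any arm, and go through the levels $t=0,1,\dots$ with $\epsilon_t=2^t\epsilon\le1$. At level $t$, find an $\epsilon_t$-optimal arm. Estimate its loss and that of the held arm within $\epsilon_t$, using Section 4.2 with $|I|=1$. Allow each of these three calls failure probability $4^{-t-1}$. Replace the held arm if its estimate exceeds that of the new arm by more than $2\epsilon_t$.

The expected number of pulls is
$$O\Big(\sum_tn\epsilon_t^{-2}(t+1+\Gamma)\Big)=O(n\Gamma/\epsilon^2).$$

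A level without failures does not increase the held loss, and leaves it at most $L^*+5\epsilon_t$. So if the last failure occurs at level $t$, the final loss exceeds $L^*$ by at most $10\epsilon_t$. This includes the top level, where $\epsilon_t>1/2$. The expected excess is therefore at most
$$5\epsilon+\sum_t3\cdot4^{-t-1}\cdot10\,\epsilon_t\le20\epsilon .$$
Playing the final arm for any remaining rounds gives regret $O(n\Gamma/\epsilon^2+\epsilon T)$.

**Lower bound** As in partial monitoring [Cesa-Bianchi et al., 2006], the informative actions are costly. Suppose a policy has regret at most $\epsilon T/4$ on every instance, since otherwise there is nothing to prove. By Markov's inequality, the arm it plays at a uniformly random time is $\epsilon$-optimal with probability at least $3/4$.

On the random instance of Section 4.3.2, the policy therefore pulls block arms $\Omega(n\Gamma/\epsilon^2)$ times in expectation. By (11), each such pull costs at least $c_0/2$. This proves Theorem 2.

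## 6 CONCLUSIONS & FUTURE WORK

Table 1 collects the sample complexities.

Table 1: Order of the sample complexity at fixed confidence

| Comparison | All small $\epsilon$ | Fixed $\epsilon$ |
|---|---|---|
| Means, $\beta=1$ (known) | $n/\epsilon^2$ | $n$ |
| $\beta>0$, not an odd integer | $n\epsilon^{-2}\ln\min\{\ln n,1/\epsilon\}$ | $n$ |
| Win probabilities, $\beta=0$ | $n\epsilon^{-2}\ln\ln n+n\epsilon^{-1}\ln n$ | $n\ln n$ |

Under the worst-defeat criterion, the $O(n)$ complexity sought by [Narayanan & Ravindran, 2012] is attainable at every fixed accuracy. Their step from win probabilities to fractional moments is what makes it so. It is not attainable uniformly in the accuracy, and no policy matches the $\sqrt T$ regret that is possible for means.

Our bounds count pulls only. The constants are large, and the lists of Lemma 2 can be exponentially long in $1/s^2$, so an efficient implementation for general rewards is still to be found. For odd integers $\beta\ge3$ the upper bounds hold, but $\psi$ is a polynomial and Lemma 4 fails. We have not determined the exact order in that case. Instance-dependent versions of Theorem 3 are another direction for further work.
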